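# Worst-case accuracy of the finite precision classical and $s$-step biconjugate gradient methods on positive definite systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a symmetric positive definite system, the biconjugate gradient method (BICG) with the usual shadow vector coincides in exact arithmetic with the conjugate gradient method (CG). We determine how far it still converges when its two recurrences commit different rounding errors. Let the spectrum lie in $[1,\kappa]$ with $\kappa$ fixed, and let errors of relative size $\epsilon\to0$ be chosen in the worst way. Then classical BICG, without restarts or look-ahead, attains a relative residual of $\epsilon^{t(\kappa)}$ and no better, up to powers of $\log(1/\epsilon)$. The exponent is explicit: it is $1$ exactly when $\kappa\le2$, it is $1/2$ at $\kappa=9$, and it is about $1.51/\sqrt\kappa$ for large $\kappa$. For $3\le s\le\log^2(1/\epsilon)$ we give equally sharp formulas for $s$-step CG and $s$-step BICG in the Chebyshev basis. No polynomial basis fixed in advance improves on them by more than logarithmic factors. We also exhibit a positive definite matrix of condition number below $50$ on which BICG diverges in IEEE arithmetic, for specified orders of summation.

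## 1. Introduction

BICG solves $Ax=b$ using two recurrences, a primal one with $A$ and a shadow one with $A^T$. Its $s$-step variant builds polynomial bases for both, and then performs $s$ iterations with a single global reduction.

Carson and Demmel [3] bounded the residual of finite precision $s$-step BICG by an amplification factor times the GMRES residual of a perturbed matrix. The factor depends on the computed bases and is not known before the run. Their analysis follows only the primal recurrence, so it treats BICG and CG alike.

This suggests a question. If $A$ is symmetric positive definite and $\tilde r_0=r_0$, then classical and $s$-step CG and BICG all agree in exact arithmetic, and BICG is usually regarded as CG at twice the cost [2]. In finite precision, however, $Ap$ and $A^T\tilde p$ need not be rounded alike; they may be summed in different orders, for example. *How far is each method then guaranteed to converge, and how much can a good basis help?*

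We answer this for a fixed spectral interval $[1,\kappa]$ and precision $\epsilon\to0$. Put $L=\log(1/\epsilon)$ and

$$
\phi(u)=\operatorname{arcsinh}\frac{\cosh u}{\sqrt{\kappa-1}},\qquad t=\inf_{u>0}\frac{\phi(u)}{u},
$$

$$
\Psi_s(y)=\min_{n=1,\dots,s}2n\,\phi\Big(\frac{y}{2n}\Big),\qquad \tau_s=e^{-\Psi_s(L/2)} .
$$

Up to powers of $L$, the worst-case attainable relative residual is the quantity $\tau$ in the following table. The $s$-step entries refer to the Chebyshev basis and to $3\le s\le L^2$.

| Method | $\tau$ |
|---|---|
| classical BICG | $\epsilon^{t}$ |
| $s$-step CG | $\tau_s$ |
| $s$-step BICG | $\max(\epsilon^{t},\tau_s)$ |

The upper bounds assume nothing about near-breakdowns, linear independence, or the conditioning of the computed bases. They rest on a sharpening of the Chebyshev bound (Lemma 4.1), which says that CG cannot amplify perturbations without also converging faster. The lower bounds hold in the standard error model, for every basis fixed in advance.

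## 2. Related work

We first recall the closest analyses and then state the algorithms.

**2.1. Finite precision Lanczos and BICG.** In the symmetric case, Paige [14] showed that computed Ritz values stay near the spectral interval, and Greenbaum [9] showed that the computed recurrence is exact for a larger, nearby problem. Chen [7] gives a recent short treatment. Lemma 3.1(c) below is a version of Paige's theorem.

Chen and Trogdon [8] obtain stability bounds in terms of the maximum of the orthonormal polynomials on the spectral interval, which they control for regular spectral measures. We bound that maximum for every measure, in terms of the residual. The use of polynomials to follow the propagation of local errors is standard [12].

For two-sided methods, the results of Bai [1], of Tong and Ye [19], and of [3] involve computed quantities that are not bounded a priori. Greenbaum's estimate of attainable accuracy [10] concerns the gap between the true and updated residuals. In our examples it is the updated residual itself that fails to converge.

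It is classical that the two-sided process cannot see an eigenvector orthogonal to the shadow space [15]. Theorem 5.2 measures the damage when rounding errors excite such a vector. Our IEEE example uses the fact that Lanczos-type recurrences can run exactly on Jacobi matrices [17]. Sinha [18] gives exact rounding examples for symmetric methods in which $\kappa$ is at least of order $1/\epsilon$.

**2.2. $s$-step methods.** Chebyshev bases were used by Joubert and Carey [11]. Work following [3] bounds the residual gap [4] and extends Paige's theory to $s$-step Lanczos [5, 6]. These results involve the computed coordinate vectors or the condition numbers of the computed bases. We know of no earlier matching upper and lower bounds in terms of $\kappa$, $s$ and $\epsilon$ alone.

**2.3. The algorithms.** Throughout, $A$ is symmetric with spectrum in $[1,\kappa]$, where $\kappa>1$. We take $x_0=0$ and $r_0=p_0=\tilde r_0=\tilde p_0=b$. Step $j$ of classical BICG is

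$$
\begin{aligned}
\alpha_j&=\frac{\tilde r_j^Tr_j}{\tilde p_j^TAp_j}, & r_{j+1}&=r_j-\alpha_jAp_j, & \tilde r_{j+1}&=\tilde r_j-\alpha_jA^T\tilde p_j,\\
\beta_{j+1}&=\frac{\tilde r_{j+1}^Tr_{j+1}}{\tilde r_j^Tr_j}, & p_{j+1}&=r_{j+1}+\beta_{j+1}p_j, & \tilde p_{j+1}&=\tilde r_{j+1}+\beta_{j+1}\tilde p_j,
\end{aligned}\tag{2.1}
$$

together with $x_{j+1}=x_j+\alpha_jp_j$.

The $s$-step method is Algorithm 1 of [3]. Let $\psi_0=1,\psi_1,\dots,\psi_s$ be real polynomials with $\deg\psi_i=i$, generated by a three-term recurrence. At each index $m$ divisible by $s$, the method computes

$$
V=[\psi_0(A)p_m,\dots,\psi_s(A)p_m,\ \psi_0(A)r_m,\dots,\psi_{s-1}(A)r_m],
$$

the analogous shadow basis $\tilde V$, and $G=\tilde V^TV$. Let $B$ represent multiplication by $\lambda$ in each of the two blocks.

The method then runs $s$ steps of (2.1) on coordinate vectors, starting from $p'=\tilde p'=e_1$, $r'=\tilde r'=e_{s+2}$ and $x'=0$. Here $B$ replaces $A$ and $A^T$, and $G$ supplies the inner products. Finally it recovers $r=Vr'$, $p=Vp'$, $\tilde r=\tilde V\tilde r'$, $\tilde p=\tilde V\tilde p'$ and $x=x_m+Vx'$. Inside an outer loop we define $r_j,p_j,\tilde r_j,\tilde p_j,x_j$ by evaluating these formulas exactly.

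In $s$-step CG, each shadow quantity is a copy of the primal one. The *Chebyshev basis* is $\psi_i(\lambda)=T_i\big((2\lambda-\kappa-1)/(\kappa-1)\big)$.

## 3. The recurrences in finite precision

A run is *admissible* if each product $My$, inner product $y^Tz$ and update $y+\alpha z$ is computed with an error of norm at most

$$
\epsilon\|M\|\|y\|,\qquad \epsilon\|y\|\|z\|,\qquad \epsilon(\|y\|+|\alpha|\|z\|),
$$

respectively, and each quotient has relative error at most $\epsilon$. Copies are exact, and structural zeros of coordinate vectors stay zero. Floating point arithmetic without underflow or overflow satisfies this model, with $\epsilon$ equal to the unit roundoff times a polynomial in $s$ and the dimension.

A run ends if it divides by zero, which we call *breakdown*. No restarts, look-ahead or residual replacement are used. The *worst-case attainable accuracy* of a method is

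$$
\operatorname{acc}=\sup\ \inf_j\ \|b-Ax_j\|/\|b\| .
$$

The supremum is over all $A$ and $b$ as above, of any dimension, and over all admissible runs.

The letters $c,C$ denote positive constants depending only on $\kappa$, as do the constants implied by $O(\cdot)$ and $\asymp$. We always assume that $\epsilon$ is sufficiently small in terms of $\kappa$.

We have $\phi'(u)=\sinh u/\sqrt{\kappa+\sinh^2u}$. Thus $\phi$ is increasing, convex and $1$-Lipschitz on $[0,\infty)$, and $\phi(u)-u$ decreases to $-\frac12\log(\kappa-1)$. It follows that $t=1$ for $\kappa\le2$. For $\kappa>2$ we have $0<t<1$, and the infimum defining $t$ is attained at some $u_1>0$.

Set $\Psi_s(y)=\Psi_s(0)$ for $y<0$. Then $\Psi_s$ is nondecreasing and $1$-Lipschitz, and

$$
\Psi_s(y)\ge ty,\qquad c\,\epsilon^{1/2}\le\tau_s\le\epsilon^{t/2}.
$$

Define the local errors $f_j,g_j$ by

$$
r_{j+1}=r_j-\alpha_jAp_j+f_j,\qquad p_{j+1}=r_{j+1}+\beta_{j+1}p_j+g_j, \tag{3.1}
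$$

and define $\tilde f_j,\tilde g_j$ in the same way. Step $j$ is *$\eta$-regular* if $r_j,r_{j+1}\neq0$ and

$$
\|f_j\|\le\eta\|r_j\|,\qquad \|g_j\|\le\eta\|r_{j+1}\|,
$$

$$
\Big|\frac{\alpha_jp_j^TAp_j}{\|r_j\|^2}-1\Big|\le\eta,\qquad \Big|\frac{\beta_{j+1}\|r_j\|^2}{\|r_{j+1}\|^2}-1\Big|\le\eta .
$$

In other words, the primal recurrence performs an approximate CG step.

**Lemma 3.1.** *Suppose steps $0,\dots,n-1$ are $\eta$-regular and $n^4\eta\le c$. Then the following hold.*

*(a) $\|p_j\|\asymp\|r_j\|$ for $j\le n$. Also $\alpha_j\asymp1$ and $\beta_{j+1}\le C$ for $j<n$.*

*(b) $\|r_{j+1}\|_{A^{-1}}\le(1-c)\|r_j\|_{A^{-1}}$ for $j<n$. This also holds for $j=n$ if $f_n$ and $\alpha_n$ satisfy their regularity conditions.*

*(c) Let $T$ be the symmetric tridiagonal matrix of order $n$ with diagonal $a_0=1/\alpha_0$, $a_j=1/\alpha_j+\beta_j/\alpha_{j-1}$, and off-diagonal $\nu_j=\sqrt{\beta_j}/\alpha_{j-1}$. Its spectrum lies in $[1-\frac1{2n},\kappa+\frac1{2n}]$.*

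*Proof.* Let

$$
\omega_j=\frac{(p_j-r_j)^Tr_j}{\|r_j\|^2},\qquad \chi_j=\frac{(p_j-r_j)^TAp_j}{\|r_j\|^2},
$$

so that $\omega_0=\chi_0=0$. Suppose $|\omega_j|,|\chi_j|\le\frac12$. Then $\|p_j\|\ge\frac12\|r_j\|$ and $\|p_j\|_A^2\le\|p_j\|_A\|r_j\|_A+\frac12\|r_j\|^2$, so $\|p_j\|\asymp\|r_j\|$. For a regular step this gives, in turn, $\alpha_j\asymp1$, $\|r_{j+1}\|\le C\|r_j\|$, $\beta_{j+1}\le C$ and $\|p_{j+1}\|\le C\|r_{j+1}\|$.

By (3.1), up to errors $O(\eta)\|r_j\|^2$,

$$
p_j^Tr_{j+1}=\omega_j\|r_j\|^2,\qquad r_j^Tr_{j+1}=\alpha_j\chi_j\|r_j\|^2,\qquad \alpha_jp_j^TAp_{j+1}=r_j^Tr_{j+1}. \tag{3.2}
$$

Hence $\omega_{j+1}=\omega_j+O(\eta)$ and $\chi_{j+1}=\chi_j+O(\eta)$. By induction $\omega_j,\chi_j=O(n\eta)$, which proves (a). Part (b) follows from

$$
\|r_{j+1}\|_{A^{-1}}^2=\|r_j\|_{A^{-1}}^2-\alpha_j\big(1+2\omega_j+O(\eta)\big)\|r_j\|^2 .
$$

For (c), put $z_j=(-1)^jr_j/\|r_j\|$ and $\nu_0=0$. Eliminating $p_j$ from (3.1) and using (3.2) gives, for $j<n$,

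$$
Az_j=\nu_{j+1}z_{j+1}+a_jz_j+\nu_jz_{j-1}+O(\eta),\qquad \nu_{j+1}z_j^Tz_{j+1}=O(n\eta).
$$

Let $\theta=1-\frac1{4n}$ and $W=(A-\theta I)^{-1}$. Put $h_j=z_j^TWz_j$ and $y_j=\nu_jz_{j-1}^TWz_j$. Both are $O(n)$, and $h_j\ge c$. Subtract $\theta z_j$ from both sides of the recurrence. Multiplying by $z_j^TW$ and by $(\nu_{j+1}z_{j+1}-\nu_jz_{j-1})^TW$ gives

$$
(a_j-\theta)h_j=1-y_j-y_{j+1}+O(n\eta),
$$

$$
\nu_{j+1}^2h_{j+1}-\nu_j^2h_{j-1}+(a_j-\theta)(y_{j+1}-y_j)=O(n\eta).
$$

Set $I_j=\nu_j^2h_{j-1}h_j+y_j-y_j^2$, with $I_0=0$. (In exact arithmetic this is an integral of the discrete Neumann system [13].) Multiplying the second relation by $h_j$ and inserting the first yields $I_{j+1}-I_j=O(n^2\eta)$. Thus $I_j=O(n^3\eta)$.

By Cauchy–Schwarz, $y_j^2\le\nu_j^2h_{j-1}h_j$, so $y_j\le I_j\le\frac12$. The numbers $d_j=(1-y_{j+1})/h_j$ are therefore positive. They satisfy

$$
d_j+\frac{\nu_j^2}{d_{j-1}}=\frac{1-y_{j+1}-y_j}{h_j}+\frac{I_j}{h_j(1-y_j)}=a_j-\theta+O(n^3\eta),
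$$

where the fraction on the left is absent for $j=0$. So the $d_j$ are the pivots of a diagonal perturbation of $T-\theta I$ of size $O(n^3\eta)$. Hence $\lambda_{\min}(T)\ge\theta-O(n^3\eta)\ge1-\frac1{2n}$.

For the upper bound, repeat the argument with $-A$, $-a_j$, $(-1)^jz_j$ and $\theta=-\kappa-\frac1{4n}$. ∎

## 4. Upper bounds on the attainable accuracy

In this section $\|b\|=1$, and $\|\cdot\|_\infty$ is the maximum norm on $[1,\kappa]$. We begin with the polynomial inequality on which the bounds rest.

**Lemma 4.1.** *Let $\pi_n$, $n\ge1$, be the orthonormal polynomial of degree $n$ for a probability measure on $[1,\kappa]$ with at least $n+1$ points of support. Then*

$$
2n\,\phi\Big(\frac{\log\|\pi_n\|_\infty}{2n}\Big)\le\log\big(2\kappa\,|\pi_n(0)|\big).
$$

In exact CG, $\|r_n\|=1/|\pi_n(0)|$ and $\|\pi_n\|_\infty\ge1$. Since $e^{-2\phi(0)}=(\sqrt\kappa-1)/(\sqrt\kappa+1)$, the lemma contains the Chebyshev rate. It improves that rate whenever $\pi_n$ is exponentially large somewhere on the interval.

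*Proof.* By continuity we may assume that the support is infinite. Write $\lambda=1-(\kappa-1)\sinh^2w$ and $\zeta=e^{2w}$.

We use Szegő's relation between orthogonal polynomials on an interval and on the circle [16, §13.1]. It states that there are $\gamma_k\in(-1,1)$ such that

$$
\pi_n(\lambda)=\pm\frac{\zeta^{-n}(\zeta Q_{2n-1}+Q^*_{2n-1})}{\sqrt{2(1+\gamma_{2n-1})}},
$$

where $Q_0=Q_0^*=1$ and

$$
Q_{k+1}=\frac{\zeta Q_k-\gamma_kQ_k^*}{\sqrt{1-\gamma_k^2}},\qquad Q^*_{k+1}=\frac{Q_k^*-\gamma_k\zeta Q_k}{\sqrt{1-\gamma_k^2}} .
$$

In the variables $\frac12e^{-kw}(Q_k+Q_k^*,\,Q_k-Q_k^*)$ this becomes

$$
\pi_n(\lambda)=\pm\Theta\,e_1^TD\,\Sigma_{2n-2}\,D\cdots\Sigma_0\,D\,e_1,
$$

$$
D=\begin{bmatrix}\cosh w&\sinh w\\ \sinh w&\cosh w\end{bmatrix},\qquad \Sigma_k=\begin{bmatrix}e^{\xi_k}&0\\0&e^{-\xi_k}\end{bmatrix},
$$

with $\xi_k=-\operatorname{artanh}\gamma_k$ and $\Theta=\sqrt{2/(1+\gamma_{2n-1})}\ge1$.

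Let $S=\sum_{k=0}^{2n-2}|\xi_k|$. For $\lambda\in[1,\kappa]$ we may take $w$ imaginary, and then $D$ is unitary. Hence

$$
\|\pi_n\|_\infty\le\Theta e^S. \tag{4.1}
$$

At $\lambda=0$ take $w>0$ with $\sinh w=(\kappa-1)^{-1/2}$. Write a positive vector as $\rho(e^y,e^{-y})^T$. Then $\Sigma_k$ fixes $\rho$ and adds $\xi_k$ to $y$. The matrix $D$ maps $(\rho,y)$ to $(\rho',y')$, where

$$
\rho'\cosh y'=e^w\rho\cosh y,\qquad \rho'\sinh y'=e^{-w}\rho\sinh y .
$$

Thus $y$ and $y'$ have the same sign, and

$$
\sinh\log\frac{\rho'}{\rho}=\frac{\rho}{\rho'}\sinh w\,\big(e^w\cosh^2y+e^{-w}\sinh^2y\big)=\sinh w\cosh(y+y').
$$

This gives the exact identity

$$
\log(\rho'/\rho)=\phi(|y|+|y'|). \tag{4.2}
$$

Number the factors $D$ by $k=0,\dots,2n-1$ from the right. Let $(\rho_k,y_k)$ be the input of factor $k\ge1$, and let $(\rho_k',y_k')$ be the output of factor $k\ge0$. Put $v_0=|y_0'|$, $v_{2n-1}=|y_{2n-1}|$, and $v_k=|y_k|+|y_k'|$ otherwise. Since $\xi_k=y_{k+1}-y_k'$, we have $\sum v_k\ge S$.

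For the two end factors we use $e^{\phi(v)}\le e^w\cosh v$. The vector $De_1$ has $(\rho_0')^2=\sinh w\cosh w$ and $\rho_0'\cosh v_0=e^w/2$, so

$$
\rho_0'\ge2e^{-2w}\sinh w\cosh w\;e^{\phi(v_0)} .
$$

The first entry of the final output is at least

$$
2\rho_{2n-1}\sinh w\cosh v_{2n-1}\ge2\rho_{2n-1}e^{-w}\sinh w\;e^{\phi(v_{2n-1})}.
$$

The product of the two constants is $4e^{-3w}\sinh^2w\cosh w=4\sqrt\kappa/(\sqrt\kappa+1)^3\ge1/(2\kappa)$. Now apply (4.2), Jensen's inequality and $\phi'\le1$:

$$
\log(2\kappa|\pi_n(0)|)\ge\log\Theta+\sum_{k=0}^{2n-1}\phi(v_k)\ge\log\Theta+2n\phi\Big(\frac S{2n}\Big)\ge2n\phi\Big(\frac{S+\log\Theta}{2n}\Big).
$$

The lemma follows from (4.1). ∎

We next apply this inequality to the computed coefficients. By (3.1), perturbations of $(r_m,p_m)$ are carried to index $j$ by $\Phi_{m,j}(A)$, where

$$
\Phi_{m,j}=F_{j-1}\cdots F_m,\qquad F_i(\lambda)=\begin{bmatrix}1&-\alpha_i\lambda\\1&\beta_{i+1}-\alpha_i\lambda\end{bmatrix}.
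$$

**Lemma 4.2.** *Assume the hypotheses of Lemma 3.1, and let $\|r_j\|\ge\sigma>0$ for all $j\le n$. For $0\le m\le j\le n$,*

$$
\|\Phi_{m,j}\|_\infty\le C\big(\|r_m\|/\|r_j\|\big)^{1/t-1}, \tag{4.3}
$$

$$
\Psi_s\big(\log(\|\Phi_{m,j}\|_\infty/\sigma)\big)\le\log(C/\sigma)\quad\text{if }j-m\le s, \tag{4.4}
$$

*and $\|r_j\|\le Ce^{-2j\phi(0)}$.*

*Proof.* Write $\Phi_{m,i}(1,1)^T=(R_{m,i},P_{m,i})^T$. Let $m<i<n$ and $k=i-m$.

Take the leading block of $T$ of order $i+1$ and eliminate its first $m$ indices. The Schur complement is the Jacobi matrix built from $\alpha_m,\dots,\alpha_i$ and $\beta_{m+1},\dots,\beta_i$ in the same way as $T$. Its inverse is a principal submatrix of the inverse of that leading block, so its spectrum lies in the interval of Lemma 3.1(c). Its orthonormal polynomial of degree $k$ is $\pm R_{m,i}/\sqrt{\beta_{m+1}\cdots\beta_i}$. Here $R_{m,i}(0)=1$, and the square root is $\asymp\|r_i\|/\|r_m\|$.

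Rescale that interval to $[1,\kappa']$, where $\kappa'=\kappa+O(1/n)$. This changes $\phi$ by $O(1/n)$, uniformly in $u$. Lemma 4.1 therefore gives

$$
2k\,\phi\Big(\frac1{2k}\log^+\frac{\|R_{m,i}\|_\infty\|r_m\|}{\|r_i\|}\Big)\le\log\frac{C\|r_m\|}{\|r_i\|}. \tag{4.5}
$$

Lemma 3.1(b) gives $\|r_j\|\le\sqrt\kappa\,\|r_i\|$ for $i\le j$. The bound on $\|r_j\|$ thus follows from (4.5) with $m=0$.

Since $\phi(u)\ge tu$, (4.5) implies $\|R_{m,i}\|_\infty\le C(\|r_m\|/\|r_i\|)^{1/t-1}$. If $k\le s$, bound the left side of (4.5) below by $\Psi_s$, and add the nonnegative number $\log\big(\sqrt\kappa\|r_i\|/(\sigma\|r_m\|)\big)$ to its argument. The Lipschitz property gives (4.4) with $R_{m,i}$ in place of $\Phi_{m,j}$. Both bounds are immediate for $R_{m,m}=1$ and $\Phi_{m,m}=I$.

It remains to pass from $R$ to $\Phi$. We have $P_{m,j}=\sum_{i=m}^j\beta_{i+1}\cdots\beta_jR_{m,i}$, and these coefficients have bounded sum by Lemma 3.1(b). Moreover $F_m(1,0)^T=(1,1)^T$ and $\|F_{j-1}\|_\infty\le C$. Hence, for $j>m$,

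$$
\|\Phi_{m,j}\|_\infty\le C\max_{m\le l\le i<j}\|R_{l,i}\|_\infty ,
$$

which proves (4.3) and (4.4). ∎

These lemmas yield the convergence guarantee.

**Theorem 4.3.** *There is an absolute constant $K$ with the following property. Fix $\kappa>1$, let $\epsilon$ be sufficiently small, and let $1\le s\le L^2$. Consider classical BICG, or $s$-step CG or $s$-step BICG in the Chebyshev basis. Let $\tau$ be its entry in the table of Section 1, and put $\sigma=L^K\tau$.*

*Every admissible run reaches, without breakdown, a first index $n_0$ with $\|r_{n_0}\|\le\sigma$. At that index $\|b-Ax_{n_0}\|\le2\sigma$. Up to that index the error $\|A^{-1}b-x_j\|_A$ decreases strictly, and*

$$
\|r_j\|\le C\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^j .
$$

*Proof.* Write $a\lesssim a'$ if $a\le CL^da'$ for an absolute exponent $d$ that does not depend on $K$. Let $\eta=L^{-5}$ and

$$
\Gamma_j=\|r_j-\tilde r_j\|+\|p_j-\tilde p_j\| .
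$$

The induction hypothesis is that steps $0,\dots,n-1$ are $\eta$-regular, that $\|r_j\|>\sigma$ for $j\le n$, and that $\Gamma_j\le\sigma$ for $j<n$. It holds for $n=0$. Since $\sigma\ge\epsilon$, Lemma 3.1(b) forces $n\le CL$ as long as it holds. So the condition $n^4\eta\le c$ is never violated, and the induction must stop.

*Coordinates.* For an $s$-step method, let $X_j$ be the sum of the norms of $r',p',\tilde r',\tilde p'$ at the start of step $j$. For the classical method put $X_j=1$.

Identify each block of a coordinate vector with the polynomial having those Chebyshev coefficients. The Euclidean norm and $\|\cdot\|_\infty$ are then equivalent up to a factor $\sqrt{2s+2}$, and $B$ acts as multiplication by $\lambda$. In the outer loop starting at $m$ we therefore have, for $j\le n$,

$$
X_j\lesssim\|\Phi_{m,j}\|_\infty+\epsilon\sum_{i=m}^{j-1}\|\Phi_{i+1,j}\|_\infty X_i . \tag{4.6}
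$$

Because $\sigma\ge L^K\tau_s$, the right side of (4.4) is at most $\Psi_s(L/2)-K\log L+C$. Since $\Psi_s$ is nondecreasing and $1$-Lipschitz, each propagator in (4.6) has norm at most

$$
H=C\sigma L^{-K}\epsilon^{-1/2}.
$$

As $\epsilon H\le C\sqrt\epsilon$, the sum in (4.6) can be absorbed, giving $X_j\lesssim H$.

Now put $w_j=\|r_j\|^{1-1/t}$. Then $w_m\ge c$, $w_i\le Cw_{i+1}$, and $\|\Phi_{i,j}\|_\infty\le Cw_j/w_i$ by (4.3). Dividing (4.6) by $w_j$ and absorbing the sum again gives $X_j\lesssim w_j$. For all three methods we conclude that

$$
X_j\lesssim w_j,\qquad \epsilon X_j\lesssim\sigma L^{-K}. \tag{4.7}
$$

For the $s$-step methods we also have $\epsilon X_j^2\lesssim\sigma^2L^{-2K}$.

*Local errors.* If $\Gamma_m\le\sigma$, the four vectors starting an outer loop have norm at most $C$. Errors in the Chebyshev recurrence are propagated by the second-kind polynomials $U_i$, and $|U_i|\le i+1$ on $[-1,1]$. Since $s^2\epsilon\to0$, all computed columns have norm at most $C$. Hence

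$$
\|V\|,\|\tilde V\|\lesssim1,\qquad \|G-\tilde V^TV\|\lesssim\epsilon,\qquad \|(AV-VB)p_j'\|\lesssim\epsilon X_j,
$$

and the last bound also holds for the shadow basis.

It follows that $\|f_j\|,\|\tilde f_j\|\lesssim\epsilon X_j$ when $|\alpha_j|\le C$. If also $|\beta_{j+1}|\le C$, then $\|g_j\|,\|\tilde g_j\|\lesssim\epsilon X_j$. These bounds include the errors made in recovering the vectors at the end of a loop. For the classical method they are immediate.

*Separation of the two recurrences.* For $s$-step CG, $\Gamma_n=0$. For BICG, the two recurrences have the same matrix and the same scalars. Their difference therefore solves (3.1) with zero initial data and forcing $f_j-\tilde f_j$, $g_j-\tilde g_j$. By (4.3), (4.7) and $\sigma\ge L^K\epsilon^t$,

$$
\Gamma_n\lesssim\epsilon\sum_{j<n}\frac{w_n}{w_{j+1}}\,w_j\lesssim\epsilon\,\sigma^{1-1/t}\le\sigma L^{-K}.
$$

For large $K$ this gives $\Gamma_n\le\sigma$, so the local error bounds apply to step $n$ as well.

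*The next step.* The computed numerator and denominator of $\alpha_n$ differ from $\tilde r_n^Tr_n$ and $\tilde p_n^TAp_n$ by $O(\epsilon)\|r_n\|^2$ in the classical method. In the $s$-step methods they differ by $\lesssim\epsilon X_n^2$. With the bound on $\Gamma_n$, they equal $\|r_n\|^2$ and $p_n^TAp_n$ up to relative errors $\lesssim L^{-K}$. So $\alpha_n\asymp1$ is well defined, and

$$
\|f_n\|+\|r_{n+1}-\tilde r_{n+1}\|\lesssim\sigma L^{-K}.
$$

If $\|r_{n+1}\|\le\sigma$, put $n_0=n+1$. Otherwise the same estimates show that the numerator of $\beta_{n+1}$ equals $\|r_{n+1}\|^2$ up to a relative error $\lesssim L^{-K}$. Then $\beta_{n+1}\le C$ and $\|g_n\|\lesssim\sigma L^{-K}$. For a sufficiently large absolute $K$, step $n$ is $\eta$-regular and the induction continues.

*True residuals.* In the $s$-step methods $\|x_j'\|\lesssim H$. Hence, in all cases,

$$
\|x_{j+1}-x_j-\alpha_jp_j\|\lesssim\epsilon\max_{i\le j}\|x_i\|+\sigma L^{-K}.
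$$

Since $\sum\|\alpha_jp_j\|\le C$, induction gives $\|x_j\|\le C$. Summing the local errors gives $\|b-Ax_j-r_j\|\lesssim\sigma L^{-K}$ for $j\le n_0$. The remaining claims follow from Lemmas 3.1(b) and 4.2. ∎

In particular, this gives an a priori condition for monotone decrease of the error in $s$-step CG, which was left as future work in [3].

## 5. Lower bounds for every basis

In this section the basis is *fixed in advance*: it may depend on $\kappa$, $s$ and $\epsilon$, but not on $A$ or $b$. We assume $s\le L^2$. The errors we construct are admissible, and they also satisfy the usual componentwise bounds.

Both lower bounds use one family of systems. Let $u\ge c$, $q=e^{-2\phi(u)}$ and $N=\lfloor L^2\rfloor$. Let $E$ be lower bidiagonal of order $N$, with $1$ on the diagonal and $q$ below it, and put $J=(1-q)^{-2}EE^T$. The spectrum of $J$ lies in $[1,\Lambda]$, where

$$
\Lambda=\Big(\frac{1+q}{1-q}\Big)^2=1+\frac{\kappa-1}{\cosh^2u}\le\kappa-c .
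$$

For $j<N$, exact CG on $(J,e_1)$ has constant coefficients $\alpha=(1-q)^2$ and $\beta=q^2$, and residual norms $q^j$. Its direction and residual polynomials are

$$
P_j(\lambda)=q^jU_j\Big(1-2\frac{\lambda-1}{\kappa-1}\cosh^2u\Big),\qquad R_j=P_j-q^2P_{j-1}.
$$

By the optimality of CG,

$$
\|R(J)e_1\|\ge q^j/\sqrt\kappa\qquad\text{if }R(0)=1\text{ and }\deg R\le j<N. \tag{5.1}
$$

The polynomials $\psi_1,\dots,\psi_s$ have at most $L^4$ zeros in total. So $[\kappa-L^{-2},\kappa]$ contains an interval of length $L^{-7}$ free of their real parts. Let $\lambda_1$ be its midpoint and $\lambda_2=\lambda_1+L^{-10}$. (For the classical method any such interval will do.) Then

$$
|\psi_i(\lambda_2)|\le(1+2L^{-3})^s|\psi_i(\lambda_1)|\le2|\psi_i(\lambda_1)|. \tag{5.2}
$$

At $\lambda_2$ the argument of $U_j$ is $-\cosh2u'$ with $u'=u-O(L^{-2})$. Hence

$$
|P_j(\lambda_2)|\asymp|R_j(\lambda_2)|\asymp q^je^{2ju}\qquad(j\le N). \tag{5.3}
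$$

Finally, with $y_1=(1,1)^T/\sqrt2$ and $y_2=(1,-1)^T/\sqrt2$, set

$$
A=J\oplus(\lambda_1y_1y_1^T+\lambda_2y_2y_2^T),\qquad b=e_1\oplus y_1 .
$$

The eigenvalue $\lambda_2$ is absent from $b$. By (5.2), its neighbor $\lambda_1$ makes errors associated with $\lambda_2$ admissible in any basis.

**Theorem 5.1.** *Let $3\le s\le L^2$. For every basis fixed in advance, $s$-step CG and $s$-step BICG satisfy $\operatorname{acc}\ge cL^{-11}\tau_s$.*

*Proof.* Let $n\le s-2$ attain the minimum in $\Psi_{s-2}(L/2)$. Then $2n\phi(0)\le2\phi(L/4)$, so $n\le CL$. Choose $u$ by $2nu=L/2+11\log L$.

Let $\mu$ be the minimum of

$$
\frac{b^Tf(A)Af(A)b}{\lambda_2f(\lambda_2)^2}
$$

over polynomials of degree at most $n+1$ with $f(\lambda_2)\ne0$. For $f=(\lambda-\lambda_1)P_n$ the numerator is at most $Cq^{2n}$. By (5.3),

$$
0<\mu\le CL^{20}e^{-4nu}=CL^{-2}\epsilon\le\epsilon/4 .
$$

Perform every operation exactly, except for the first Gram matrix. From the entry belonging to columns $v=\psi_i(A)b$ and $v'=\psi_l(A)b$, subtract $\mu\psi_i(\lambda_2)\psi_l(\lambda_2)$. By (5.2) this error is at most $\epsilon|v|^T|v'|$ in magnitude.

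The inner loop is now the exact CG recurrence on polynomials for the bilinear form

$$
\langle f,g\rangle=b^Tf(A)g(A)b-\mu f(\lambda_2)g(\lambda_2).
$$

By the choice of $\mu$, the form $\langle f,\lambda g\rangle$ is singular on polynomials of degree at most $n+1$. Suppose that no divisor vanished in steps $0,\dots,n+1$, all of which lie in the first outer loop. The first $n+2$ direction polynomials would then be a basis in which that form is diagonal with nonzero entries, a contradiction.

So the run breaks down by step $n+1$. If the vanishing divisor is $\tilde r_j'^TGr_j'$, then $\alpha_j=0$ and $x_{j+1}=x_j$. Every iterate therefore has true residual $R(A)b$ with $R(0)=1$ and $\deg R\le n+1$.

Write

$$
R(\lambda)=R(\lambda_1)\lambda/\lambda_1+(1-\lambda/\lambda_1)\bar R(\lambda),\qquad \bar R(0)=1,\quad\deg\bar R\le n .
$$

Since $1-\Lambda/\lambda_1\ge c$, inequality (5.1) gives

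$$
\|R(J)e_1\|+|R(\lambda_1)|\ge cq^n\ge cL^{-11}e^{-\Psi_{s-2}(L/2)}.
$$

The left side is at most $\sqrt2\,\|R(A)b\|$.

It remains to compare $\Psi_{s-2}$ with $\Psi_s$. With $v=y/(2k)$, the derivative of $2k\phi(y/(2k))$ with respect to $k$ is

$$
2\big(\phi(v)-v\phi'(v)\big)\ge2(\phi(v)-v)\ge-\log\kappa .
$$

Hence $\Psi_{s-2}\le\Psi_s+2\log\kappa$, which completes the proof. ∎

The second obstruction is specific to BICG.

**Theorem 5.2.** *Classical BICG satisfies $\operatorname{acc}\ge cL^{-11}\epsilon^t$. So does $s$-step BICG with $3\le s\le L^2$, for every basis fixed in advance.*

*Proof.* Suppose first that $\kappa\le2$, so $t=1$. The $s$-step claim follows from Theorem 5.1. For the classical method take $A=I$ and commit the single error $\epsilon b$ in $x_1$.

Now let $\kappa>2$ and $u=u_1$, so that $q=e^{-2tu}$. If $s>L/(4u)$, the choice $n=\lceil L/(4u)\rceil$ gives $\tau_s\ge c\epsilon^{t/2}$, and Theorem 5.1 again suffices. Otherwise put $m=s$, or $m=1$ for the classical method. In both cases $m\le L/(4u)$.

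Let $\hat R_j,\hat P_j$ be the polynomials of exact CG on $(A,b)$, which terminates at $j=N+1$. For $j\le N$, the Krylov space $\mathcal K_j(A,b)$ is a hyperplane in $\mathcal K_j(J,e_1)\oplus\operatorname{span}(y_1)$. The Ritz values on the larger space are $\lambda_1$ and the zeros of $R_j$. By Cauchy interlacing,

$$
cL^{-10}|R_j(\lambda_2)|\le|\hat R_j(\lambda_2)|\le|R_j(\lambda_2)| .
$$

Also $\hat R_{N+1}=(1-\lambda/\lambda_1)R_N$. Thus, for $j\le N+1$,

$$
cL^{-10}e^{2j(1-t)u}\le|\hat R_j(\lambda_2)|\le Ce^{2j(1-t)u}. \tag{5.4}
$$

Perform every operation exactly, except that $r_m$ and $p_m$ acquire the components $\frac\epsilon2\hat R_m(\lambda_2)y_2$ and $\frac\epsilon2\hat P_m(\lambda_2)y_2$.

In the $s$-step method these are errors in recovering the two vectors. They are admissible because (5.2) gives $|\hat R_m(\lambda_2)|\le2\,|y_1^TV|\,|r'|$, and likewise for $\hat P_m$. In the classical method they arise from the errors $\frac\epsilon2(1-\alpha_0\lambda_2)y_2$ and $\frac\epsilon2\beta_1y_2$ in the two updates, which are also admissible.

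All shadow vectors remain orthogonal to $y_2$. Hence every scalar keeps its exact value, and the run ends when $\tilde r_{N+1}=0$. For $j\ge m$,

$$
y_2^T(b-Ax_j)=\tfrac\epsilon2\big(\hat R_j(\lambda_2)-\hat R_m(\lambda_2)\big).
$$

For $j\le L/(2u)$, inequality (5.1) gives $\|b-Ax_j\|\ge\epsilon^t/\sqrt\kappa$. For larger $j$, (5.4) gives $\epsilon|\hat R_j(\lambda_2)|\ge cL^{-10}\epsilon^t$, whereas $\epsilon|\hat R_m(\lambda_2)|\le C\epsilon^{(1+t)/2}$. The latter is negligible because $t<1$. ∎

Combining Theorems 4.3, 5.1 and 5.2 gives the main result.

**Corollary 5.3.** *Fix $\kappa>1$, let $\epsilon$ be sufficiently small, and let $3\le s\le L^2$. For each of the three methods in Section 1, with the Chebyshev basis in the $s$-step case,*

$$
cL^{-11}\tau\le\operatorname{acc}\le2L^K\tau .
$$

*The lower bound holds for every basis fixed in advance.*

**5.1. Comments.** The proof of Theorem 4.3 applies to classical CG with $\Gamma_j=0$ and $\tau=\epsilon$, in agreement with [9, 10]. So BICG has a worse exponent than CG exactly when $\kappa>2$. We have $t(9)=\frac12$, because

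$$
\cosh u-\sqrt8\sinh(u/2)=\big(1-\sqrt2\sinh(u/2)\big)^2 .
$$

Also $t(100)\approx0.15$, and $t\sqrt\kappa\to\min_{u>0}\cosh(u)/u\approx1.509$ as $\kappa\to\infty$.

For fixed $s\ge3$, the quantity $\tau_s$ is of order $\epsilon^{1/2}$. Then $s$-step BICG has exponent $\min(t,\frac12)$, which equals that of classical BICG exactly when $\kappa\ge9$.

For $\kappa>9$, let $u_2$ be the larger root of $\phi(u)=2tu$. If $s\le L/(4u_2)$, then $\tau_s\le\epsilon^t$, so blocking costs nothing in the exponent. If $s\ge L/(4u_1)$, then $\tau_s\asymp\epsilon^{t/2}$, so blocking costs half of the guaranteed digits.

These statements are asymptotic and concern the worst case. We have not tracked how the constants depend on $\kappa$. The lower bounds do not cover $s\le2$, bases adapted to the system, or methods that restart. If the two recurrences are rounded identically, BICG is CG and the obstruction of Theorem 5.2 disappears.

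## 6. Extensions: an example in IEEE arithmetic

The errors of Section 5 were chosen within a model. We now show that the mechanism of Theorem 5.2 also occurs with actual rounding.

Consider binary arithmetic with $\ell\ge10$ significant bits and rounding to nearest, without underflow or overflow. Let $\delta=2^{-\ell-2}$. Let $J=EE^T$, with $E$ as in Section 5 but with $q=\frac12$ and any order $N\ge2$. Put

$$
A=\begin{bmatrix}I_4\otimes J&w&-w\\ w^T&10&0\\-w^T&0&10\end{bmatrix},\qquad
w=\tfrac14\begin{bmatrix}1\\-\delta\\-1\\ \delta\end{bmatrix}\otimes e_1,\qquad
b=\begin{bmatrix}\mathbf 1_4\otimes e_1\\0\\0\end{bmatrix}.
$$

All entries are representable. The spectrum of $J$ lies in $[\frac14,\frac94]$ and $\|[w,-w]\|^2<0.26$. Hence the spectrum of $A$ lies in $[0.22,10.04]$, and its condition number is below $50$.

Fix the orders of summation as follows. In the first $4N$ rows, add the terms from the last two columns first. In the last two rows, add the diagonal term last, and take the other four terms in this order of their coefficients:

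$$
\tfrac14(1,-1,\delta,-\delta)\ \text{ for }A^T\tilde p,\qquad \tfrac14(1,-\delta,-1,\delta)\ \text{ for }Ap .
$$

**Theorem 6.1.** *With these orders, classical BICG takes $N$ steps and then breaks down. Its updated residuals satisfy $\|r_j\|/\|b\|\ge2^{-j}$ for $j<N$, and $\|r_j\|/\|b\|\ge2^{3j-\ell-8}$ for $1\le j\le N$.*

*Proof.* We claim that the following hold for $j<N$.

- Each of the four leading blocks of $r_j$ and $\tilde r_j$ is $(-\frac12)^je_{j+1}$.
- Each leading block of $p_j$ and $\tilde p_j$ is $4^{-j}\sum_{i=0}^j(-2)^ie_{i+1}$.
- The shadow vectors end in $(0,0)$, while $r_j$ and $p_j$ end in equal pairs $(\xi_j,\xi_j)$ and $(\zeta_j,\zeta_j)$.

Assume this for $j$. In the first $4N$ rows, the terms from the last two columns cancel exactly. The remaining sums there, and all inner products, involve only small integer multiples of a power of two and are exact. Thus $\alpha_j=1$, and $\beta_{j+1}=\frac14$ if $j+1<N$.

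In the last two rows the shadow sum is exactly zero. The primal sum of the four off-diagonal terms is $\delta4^{-j-1}$ in both rows, because $\mathrm{fl}(1-\delta)=1$. This proves the claim, with

$$
\xi_{j+1}=\mathrm{fl}\big(\xi_j-(\delta4^{-j-1}+10\zeta_j)\big),\qquad \zeta_{j+1}=\mathrm{fl}(\xi_{j+1}+\zeta_j/4).
$$

At $j=N$ the shadow residual vanishes, and the next step divides by zero.

We have $\xi_1=\zeta_1=-\delta/4$. Suppose that $j\ge1$, $|\xi_j|\le1.1|\zeta_j|$ and $|\zeta_j|\ge8^{j-1}\delta/4$. Then $\delta4^{-j-1}\le|\zeta_j|/4$. Allowing a relative error $2^{-10}$ in each operation gives $|\xi_{j+1}|\ge8.5|\zeta_j|$ and $|\zeta_{j+1}|\ge0.96|\xi_{j+1}|$.

Both assumptions therefore persist, and $|\xi_j|\ge8^{j-1}\delta/4$ for $1\le j\le N$. Since $\|b\|=2$, the bounds follow. ∎

For IEEE double precision take $\ell=53$ and $N=30$, so that $A$ has order $122$. The relative updated residual never falls below $2^{-15}\approx3\cdot10^{-5}$, and at step $30$ it is at least $2^{29}$. If $Ap$ is instead summed in the order used for $A^T\tilde p$, the updated residual at step $30$ is exactly zero.
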